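# Optimal Rates of Problem-Independent Quadrature Rules for Stochastic Quadratic Programs with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage stochastic quadratic programs with $r$ random variables and at most $s$ second-stage variables are studied, for an affine right-hand side and a fixed smooth density supported in the unit cube. We ask how fast one deterministic sequence of $N$-point rules can approximate the objective and the gradient of every such program, when the error constant may depend on the program. The set of attainable pairs of exponents is determined up to its boundary. It depends only on $d=\min\{r,s\}$. The supremum of the gradient exponents is $\frac12\big(1-\frac34\cdot\frac56\cdots\frac{2d+1}{2d+2}\big)^{-1}$ for general rules and $\big(\frac12+\frac13+\cdots+\frac1{d+1}\big)^{-1}$ for lattice rules. In particular, both errors can be of order $1/N$, up to logarithms, if and only if $d\le3$. For lattice rules the condition is $d\le2$.

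## 1. Introduction

A stochastic program with recourse is usually solved after its expectation has been replaced by a finite sum. The nodes typically come from a generator that knows nothing about the recourse data, and the same generator serves for one program after another. This paper determines how fast such a generator can converge when the recourse is quadratic.

The programs in question [1–3] have the form

$$\min\ f(x)=P(x)+Q(x),\qquad x\in\mathcal F\subset\mathbb R^n,\tag{1a}$$

$$Q(x)=\int_\Omega\Psi(h(\omega)-Tx)\,p(\omega)\,d\omega,\tag{1b}$$

$$\Psi(v)=\max\{v^Ty-\tfrac12y^TGy\mid y\in\mathcal Z\},\qquad \mathcal Z=\{y\mid Wy\le q\}.\tag{1c}$$

Two hypotheses are in force throughout.

**Assumption 1.** $\mathcal F$ and $\mathcal Z$ are nonempty and compact, $G$ is symmetric positive definite, $P$ is continuously differentiable, and $h(\omega)=h_0+H\omega$.

**Assumption 2.** $p\in C^\infty(\mathbb R^r)$ is a probability density supported in $\Omega=[0,1]^r$.

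Fix $r$, $s$, and $p$, and put $d=\min\{r,s\}$. Let $\mathcal P$ be the class of all programs (1) in which $y$ has at most $s$ components. The dimension $n$ and the number of constraints are unrestricted.

A *rule of size $N$* is a measure $\mu_N=\sum_iw_i\delta_{\omega^i}$ with at most $N$ nodes in $\Omega$ and real weights. We call it a *lattice rule* if its nodes lie in a translate of a lattice that contains $\mathbb Z^r$ with index at most $N$; the weights remain arbitrary. Replacing $p\,d\omega$ by $\mu_N$ in (1b) gives an objective $f_N$, with errors

$$e_1(N)=\max_{x\in\mathcal F}\|\nabla f_N(x)-\nabla f(x)\|,\qquad e_2(N)=\max_{x\in\mathcal F}|f_N(x)-f(x)|.\tag{2}$$

The index $k$ of $e_k$ is the degree of the polynomial pieces of the integrand.

Zhou, Su, and Jiang [1] base a feasible linear-equations method for (1) on an estimate

$$e_1(N)+e_2(N)\le C(\log N)^{c}/N,\tag{3}$$

which they take from the classical theory of quasi-Monte-Carlo integration. That theory requires bounded Hardy–Krause variation, and oblique kinks can destroy this property [4]. Worst-case lower bounds do not settle the matter either. In (3) the nodes are independent of the program but the constant is not, and a worst-case program may change with $N$. This leads to the following notion.

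**Definition 3.** A pair $a=(a_1,a_2)\ne0$ of nonnegative numbers is *attainable* if there is one sequence of rules $\mu_N$ such that every program in $\mathcal P$ satisfies $e_k(N)=O(N^{-a_k})$ for each $k$ with $a_k>0$. The rules may depend on $r,s,p,a$. The implied constant may depend on the program.

For linear recourse, Heitsch, Leövey, and Römisch [5, 6] obtained rates near $1/N$ for a smooth part of the ANOVA decomposition, using the smoothing effect of integration studied in [7]. Their remainder is controlled through low effective dimension. With constants uniform over the data, the integration of one kink in $r$ variables corresponds to the approximation of zonoids, for which the optimal exponent is $\frac12+\frac3{2r}$ [8–10]. Siegel [10] obtained the exponent $\frac12+\frac{2k+1}{2r}$ for ridge splines of degree $k$.

The work closest in method concerns discrepancy under a restricted set of directions. Brandolini and Travaglini [11] and Bilyk and Mastrianni [12] proved planar lower bounds of order $N^{1/5}$. Bramati, Brandolini, and Monguzzi [13] found sharp mean-square bounds in higher dimensions for bodies with two regimes of Fourier decay. From these papers we borrow the use of grids with unequal spacings and the averaging of frequency boxes over a small set of directions. We have not found the question of Definition 3 in the literature. Our results are as follows.

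(a) An explicit function $\kappa_\theta(a)$, given by (5) below, decides attainability. A pair is attainable if $\kappa_{1/2}(a)<1$ and is not attainable if $\kappa_{1/2}(a)>1$. For lattice rules the same holds with $\kappa_0$.

(b) For $e_k$ alone, the suprema of the exponents attainable by general rules and by lattice rules are, respectively,

$$\alpha_{d,k}=\frac12\Big[1-\prod_{j=1}^d\Big(1-\frac1{2(j+k)}\Big)\Big]^{-1},\qquad \beta_{d,k}=\Big[\sum_{j=1}^d\frac1{j+k}\Big]^{-1}.\tag{4}$$

For $r\ge2$, $\alpha_{d,k}$ exceeds the uniform exponent $\frac12+\frac{2k+1}{2r}$. For fixed $s$, it stops decreasing once $r\ge s$.

(c) Some sequence of rules satisfies (3) throughout $\mathcal P$ if and only if $d\le3$. Some sequence of lattice rules does so if and only if $d\le2$. For $d\ge10$, every sequence of lattice rules misses even the exponent $1/2$ on some fixed program.

(d) For strongly convex programs and rules with nonnegative weights of bounded sum, $\alpha_{d,1}$ and $\beta_{d,1}$ are also the best exponents for the error of the minimizer.

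Section 2 constructs the rules, and Section 3 bounds their errors. Section 4 proves the matching lower bounds and derives (b)–(d). Section 5 contains concluding remarks.

## 2. Algorithm

For $\theta\in\{0,\frac12\}$ define $\ell_d,\ell_{d-1},\dots,\ell_1$, in this order, by

$$\ell_j=\max_{k=1,2}\frac{a_k-\theta(\ell_{j+1}+\dots+\ell_d)}{j+k},\qquad \kappa_\theta(a)=\ell_1+\dots+\ell_d.\tag{5}$$

Let $k(j)$ be an index that attains the maximum. The function $\kappa_\theta$ is positively homogeneous.

**Lemma 4.** *We have $\ell_1>\dots>\ell_d>0$, $a_{k(j)}>0$ for all $j$, and $a_k\le3\kappa_\theta(a)$ for $k=1,2$.*

*Proof.* Clearly $\ell_d>0$. If $j\ge2$, $\ell_j>0$, and $k=k(j)$, then

$$(j+k-1)\ell_{j-1}\ge a_k-\theta(\ell_j+\dots+\ell_d)=(j+k-\theta)\ell_j,$$

so $\ell_{j-1}>\ell_j$. Positivity of the $\ell_j$ forces $a_{k(j)}>0$. The last assertion follows from (5) with $j=1$. □

Let $\Gamma(m)=(1,m,\dots,m^{r-1})^T$, and let $B(m)$ have the columns

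$$b_j(m)=\Gamma^{(j-1)}(m)/(j-1)!,\qquad j=1,\dots,r.$$

This matrix is lower triangular with unit diagonal. The entries of $B(m)$ and of $B(m)^{-1}$ are integer polynomials in $m$. Braces will denote the componentwise fractional part.

**Algorithm 5.**

*(S.0) (Data)* Choose $\theta$ and $a$ such that $\kappa=\kappa_\theta(a)<1$, or such that $\kappa=1$ and $r\le s$. Let $N\ge3$. Set $m=\lceil\log\log N\rceil$, $B=B(m)$, and $\varepsilon=(1-\kappa)/r$.

*(S.1) (Grid sizes)* For $j\le d$, let $L_j$ be the largest power of the $j$th prime not exceeding $N^{\ell_j}$. For $d<j\le r$, use $N^\varepsilon$ in place of $N^{\ell_j}$. Set $N'=L_1\cdots L_r\le N$.

*(S.2) (Shifts)* For each $j$ and each tuple $(i_{j+1},\dots,i_r)$ with $0\le i_l<L_l$, choose a number $\Delta_j(i_{j+1},\dots,i_r)$. If $\theta=0$, take all these numbers to be zero. If $\theta=\frac12$, draw them independently and uniformly from $[0,1)$.

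*(S.3) (Nodes and weights)* For each $\mathbf i=(i_1,\dots,i_r)$ with $0\le i_j<L_j$, set

$$u_j(\mathbf i)=\frac{i_j+\Delta_j(i_{j+1},\dots,i_r)}{L_j},\qquad \omega^{\mathbf i}=\{Bu(\mathbf i)\},\qquad w_{\mathbf i}=\frac{p(\omega^{\mathbf i})}{N'}.$$

*Remarks*

(a) For $\theta=0$ the nodes form a cyclic group modulo $\mathbb Z^r$, because the $L_j$ are pairwise coprime and $B$ is unimodular. The result is an ordinary rank-1 lattice rule applied to the integrand of (1b).

(b) For $\theta=\frac12$ the shifts are drawn once and then frozen. Almost every draw will turn out to work for all programs simultaneously.

(c) For each $N$ the rule is poor for kinks that are aligned with the grid. The grid directions drift slowly with $N$, and the next lemma shows that each fixed program is eventually transversal to them. Osculating flags of the moment curve are used for the same purpose in Schubert calculus [14].

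**Lemma 6.** *Let $\eta_1,\dots,\eta_M\in\mathbb R^r$. There are $c>0$ and $m_0$ such that, for $m\ge m_0$ and every linearly independent subfamily $(\eta_l)_{l\in J}$,*

$$\big|\det\big(\eta_l^Tb_j(m)\big)_{l\in J,\ j\le|J|}\big|\ge c.\tag{6}$$

*Proof.* Up to a nonzero constant, the determinant is the Wronskian of the linearly independent polynomials $\eta_l^T\Gamma(m)$, $l\in J$. It is therefore a nonzero polynomial in $m$. There are only finitely many sets $J$. □

## 3. Convergence

By substituting $G^{1/2}y$ for $y$ and appending zero coordinates, we may assume that $G=I$ and $\mathcal Z\subset\mathbb R^s$. Then $\nabla\Psi$ is the Euclidean projection $\Pi_{\mathcal Z}$, which is nonexpansive, and

$$\Psi(v)=v^T\Pi_{\mathcal Z}v-\tfrac12\|\Pi_{\mathcal Z}v\|^2.\tag{7}$$

With a triple $(\mathcal Z,H,v)$ we associate $s+1$ *integrands*. The components of $\Pi_{\mathcal Z}(H\omega+v)$ have degree $k=1$, and $\Psi(H\omega+v)$ has degree $k=2$. Up to a constant, $e_k(N)$ is bounded by the largest quadrature error of an integrand of degree $k$ with $v=h_0-Tx$, $x\in\mathcal F$.

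**Lemma 7.**

*(a) For a fixed program there are nonzero vectors $\eta_1,\dots,\eta_M$, spanning a space of dimension at most $d$, with the following property. For each $x\in\mathcal F$ there are numbers $c_l(x)$ such that every integrand is a polynomial of degree at most two on each open cell cut out by the hyperplanes $\eta_l^T\omega=c_l(x)$. The coefficients are bounded uniformly in $x$.*

*(b) If two polytopes $\mathcal Z,\mathcal Z'$ have Hausdorff distance $\delta$, then*

$$\|\Pi_{\mathcal Z}v-\Pi_{\mathcal Z'}v\|^2\le\delta\,[\operatorname{dist}(v,\mathcal Z)+\operatorname{dist}(v,\mathcal Z')].$$

*Proof.* (a) The sums of the faces of $\mathcal Z$ with their normal cones are finitely many polyhedra that cover $\mathbb R^s$. On each of them $\Pi_{\mathcal Z}$ is affine and $\Psi$ is quadratic. Compose their defining affine functions with $\omega\mapsto h_0+H\omega-Tx$, and discard the compositions that are constant in $\omega$. The remaining normals do not depend on $x$ and lie in the range of $H^T$. On an open cell all the compositions have constant sign, so the cell is mapped into one of the polyhedra.

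(b) Let $y$ and $y'$ be the two projections. Since $y'$ is within $\delta$ of $\mathcal Z$, the variational inequality for $y$ gives $(v-y)^T(y'-y)\le\delta\|v-y\|$. Add the symmetric inequality. □

For an integrand $\psi$ define the continuous periodic functions

$$F_1(u)=(p\psi)(\{Bu\}),\qquad F_{j+1}(u_{>j})=\int_0^1F_j(u_j,u_{>j})\,du_j,$$

where $u_{>j}=(u_{j+1},\dots,u_r)$. Thus $F_{r+1}=\int p\psi\,d\omega$. Put $\rho_{j,k}=j+k$ for $j\le d$. If $r>d$, fix an integer $\rho\ge3/\varepsilon$ and put $\rho_{j,k}=\rho$ for $j>d$.

The next lemma says that each integration gains one order of smoothness, and that after $d$ integrations no singularity is left.

**Lemma 8.** *For a fixed program there are $C$ and $m_0$ such that, for $m\ge m_0$,*

$$\Big|\frac1L\sum_{i=0}^{L-1}F_j\Big(\frac{i+\Delta}L,u_{>j}\Big)-F_{j+1}(u_{>j})\Big|\le Cm^CL^{-\rho_{j,k}}.\tag{8}$$

*This holds for all $x\in\mathcal F$, all integrands of degree $k$, and all $j$, $L$, $\Delta$, and $u_{>j}$.*

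*Proof.* Let $\Phi(u)=(p\psi)(Bu)$. Its support lies in a ball of radius $Cm^C$, and $F_1$ is its periodization. Hence the $\tau$th Fourier coefficient of $F_j(\cdot,u_{>j})$ is a sum of at most $Cm^C$ integrals of the form

$$\int_{\mathbb R^j}\Phi(u)\,e^{-2\pi\mathrm i\tau u_j}\,du_1\cdots du_j,\tag{9}$$

with the last $r-j$ variables fixed. It suffices to bound (9) by $Cm^C|\tau|^{-\rho_{j,k}}$ for $\tau\ne0$. Indeed, $\rho_{j,k}\ge2$, so the Fourier series then converges absolutely, and only nonzero multiples of $L$ contribute to (8).

The derivatives of $\Phi$ of order $k-1$ are Lipschitz, so we may integrate by parts $k$ times in $u_j$. Put $\lambda_l(u)=\eta_l^TBu-c_l(x)$. By (6), no $\lambda_l$ is constant in $u_1$. By Lemma 7(a), $\partial_j^k\Phi$ is therefore, almost everywhere on $\mathbb R^j$, a sum of at most $2^M$ terms

$$\phi\prod_l\mathbf 1\{\pm\lambda_l>0\}.$$

Here $\phi$ is *tame*: it is smooth, and its support radius and its derivatives up to any fixed order are bounded by $Cm^C$. We treat one such term and absorb the signs into the $\lambda_l$.

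Let $\vartheta$ be a smooth function increasing from $0$ to $1$. For tame $\phi$ and a linearly independent family $(\eta_l)_{l\in J}$ with $|J|\le j$, put

$$I(J,\phi)=\int_{\mathbb R^j}\phi\prod_{l\in J}\vartheta'(\lambda_l)\prod_{l\notin J}\vartheta(\lambda_l)\,e^{-2\pi\mathrm i\tau u_j}\,du_1\cdots du_j.$$

By (6), the integral of $\prod_{l\in J}\vartheta'(\lambda_l)$ over $u_1,\dots,u_{|J|}$ is at most $1/c$. Hence

$$|I(J,\phi)|\le Cm^C,\tag{10}$$

with $C$ independent of $\vartheta$.

Suppose that $|J|<j$. By (6) and Cramer's rule, some combination of the first $|J|$ unit vectors can be added to the $j$th unit vector to give a vector $\mathbf w$ with $\|\mathbf w\|\le Cm^C$ and $\partial_{\mathbf w}\lambda_l=0$ for all $l\in J$. Integration by parts along $\mathbf w$ yields

$$2\pi\mathrm i\tau\,I(J,\phi)=I(J,\partial_{\mathbf w}\phi)+\sum_l(\partial_{\mathbf w}\lambda_l)\,I(J\cup\{l\},\phi).\tag{11}$$

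The sum runs over those $l$ for which $\eta_l$ is independent of $(\eta_i)_{i\in J}$, since the other coefficients vanish.

Starting from $J=\emptyset$, we can always apply (11) $j$ times. If $j>d$, then $|J|\le d<j$ at every stage, so (11) can be applied any fixed number of times. Together with (10) this gives

$$|I(\emptyset,\phi)|\le Cm^C|\tau|^{k-\rho_{j,k}}.$$

Let $\vartheta$ tend to the Heaviside function, and restore the factor $|\tau|^{-k}$ from the first $k$ integrations by parts. □

**Theorem 9.** *Let the rules be generated by Algorithm 5. For $\theta=0$, and for almost every choice of the shifts when $\theta=\frac12$, every program in $\mathcal P$ satisfies*

$$e_k(N)=O\big(N^{-a_k}(\log N)^2\big),\qquad k=1,2.\tag{12}$$

*In particular, $a$ is attainable if $\kappa_{1/2}(a)<1$, and it is attainable by rank-1 lattice rules if $\kappa_0(a)<1$.*

*Proof.* Let $Y_j$ be the average of $F_j(u_j(\mathbf i),\dots,u_r(\mathbf i))$ over $i_j,\dots,i_r$. Then $Y_1$ is the value of the rule and $Y_{r+1}$ is the integral. The difference $Y_j-Y_{j+1}$ is an average of $K_j=L_{j+1}\cdots L_r$ one-dimensional errors of the type in (8), with $L=L_j$. By (5), Lemma 4, and the choice of $\rho$,

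$$L_j^{-\rho_{j,k}}K_j^{-\theta}=O(N^{-a_k}),\qquad 1\le j\le r.\tag{13}$$

For $\theta=0$, (12) follows from (8) and (13), since $Cm^C\le\log N$ for large $N$.

For $\theta=\frac12$ we use a concentration argument, as in jittered sampling [15]. It has to cover all programs at once. Describe a triple $(\mathcal Z,H,v)$ by a parameter

$$(y^1,\dots,y^m,H,v)\in[-m,m]^{s(m+r+1)},\qquad\mathcal Z=\operatorname{conv}\{y^1,\dots,y^m\}.$$

Call the parameter *good* if its $s+1$ integrands satisfy (8) with $\log N$ in place of $Cm^C$. This notion does not involve the shifts. Divide the parameter cube into cubes of side $N^{-8}$, and select one good parameter from each small cube that contains one. At most $\exp(O(m\log N))$ parameters are selected. By Lemma 7(b) and (7), corresponding integrands of two parameters in the same small cube differ on $\Omega$ by at most $Cm^2N^{-4}=O(N^{-3})$.

Fix an integrand of a selected parameter, and condition on $\Delta_{j+1},\dots,\Delta_r$. The $K_j$ errors that make up $Y_j-Y_{j+1}$ are then independent and have mean zero. Each is bounded by $L_j^{-\rho_{j,k}}\log N$. Hoeffding's inequality gives

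$$|Y_j-Y_{j+1}|\le L_j^{-\rho_{j,k}}K_j^{-1/2}(\log N)^2,\tag{14}$$

except with probability $2\exp(-\frac12(\log N)^2)$. The probability that (14) fails for some $j$ and some selected integrand is summable in $N$. Almost surely, then, (14) holds for all of them once $N$ is large. This event does not refer to any particular program.

Now fix a program. By Lemma 8, for all large $N$ each triple $(\mathcal Z,H,h_0-Tx)$ with $x\in\mathcal F$ has a good parameter. Compare it with the selected parameter in its small cube. The weights sum to at most $\max p$, and $a_k\le3$, so (13) and (14) give (12).

Finally, if $\kappa_\theta(a)<1$, we may apply (12) to a slightly larger multiple of $a$. This removes the logarithms. □

## 4. Optimal Rate of Convergence

The lower bounds come from one family of programs, whose second stage is isotonic regression. Take $n=d$, $G=I$, and

$$\mathcal Z=\{y\in\mathbb R^d\mid0\le y_1\le\dots\le y_d\le1\},\qquad\mathcal F=\{x\mid\|x\|\le\tfrac12\}.$$

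Define the matrix $U$ by $(Uu)_j=ju_j-(j-1)u_{j-1}$, so that $u_j$ is the mean of the first $j$ entries of $Uu$. For a $d\times d$ matrix $A$, let

$$T=U,\qquad h(\omega)=UA(\omega_1,\dots,\omega_d)^T.\tag{15}$$

These programs involve only the first $d$ coordinates of $\omega$. Projection onto those coordinates preserves Assumption 2, rules of size $N$, and lattice rules of size $N$. We may therefore assume that $r=d$.

Let $\mu_N$ be rules of size $N$, where $N$ runs through any infinite set. Put $\nu_N=\mu_N-p\,d\omega$ and $\Theta(u)=\Psi(Uu)$. The error $f_N(x)-f(x)$ is

$$E_N(A,x)=\int\Theta(A\omega-x)\,d\nu_N(\omega).$$

Write $\epsilon_1(N;A,x)=\|\nabla_xE_N(A,x)\|$ and $\epsilon_2(N;A,x)=|E_N(A,x)|$. Both are continuous in $(A,x)$. We work in the nonempty open set

$$\mathcal U=\{(A,x)\mid\det A\ne0,\ \|A\|<1/(2\sqrt d),\ p(A^{-1}x)>0\},$$

on which $\|x\|<\frac12$. With $\mathbf 1=(1,\dots,1)^T$ and $\bar b=U^{-1}(1,0,\dots,0)^T$, put

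$$D_1=\partial_{\mathbf 1}\partial_1\cdots\partial_d,\qquad D_2=\partial_{\bar b}D_1.$$

**Lemma 10.** *If $\|A\|<1/(2\sqrt d)$ and $g$ is smooth with compact support in the interior of $\mathcal F$, then*

$$\int g(A\omega)\,d\nu_N(\omega)=\int E_N(A,x)\,D_2g(x)\,dx=-\int\partial_{\bar b}E_N(A,x)\,D_1g(x)\,dx.\tag{16}$$

*Proof.* Let $\|u\|<1$ and $y=\Pi_{\mathcal Z}(Uu)$. We first verify that $y_1=(\min_ju_j)_+$, a case of the max-min formula of isotonic regression [16].

If $y_1>0$, the first $j$ coordinates of $y$ can be lowered together without leaving $\mathcal Z$. Optimality gives $u_j\ge(y_1+\dots+y_j)/j\ge y_1$ for every $j$. Thus in all cases $y_1\le(\min_ju_j)_+<1$. Now let $j$ be the largest index with $y_j=y_1$. The first $j$ coordinates can be raised together, so $u_j\le y_1$. The formula follows.

Hence $\partial_{\bar b}\Theta(u)=(\min_ju_j)_+$ on the open unit ball. The derivative of this function along $\mathbf 1$ is the indicator of the positive orthant. For $\|z\|<\frac12$, integration by parts gives

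$$\int\Theta(z-x)\,D_2g(x)\,dx=\int_{x\le z}\partial_1\cdots\partial_dg(x)\,dx=g(z).$$

Set $z=A\omega$ and integrate against $\nu_N$. One further integration by parts gives the second equality in (16). □

Lemmas 11–13 draw consequences from the following hypothesis.

**(H)** There are a point $(A_0,x_0)\in\mathcal U$ and a constant $C$ such that $\epsilon_k(N;A,x)\le CN^{-a_k}$ for all $(A,x)$ in a fixed neighborhood of $(A_0,x_0)$, all $N$, and each $k$ with $a_k>0$.

Let $\tilde\mu_N$, $\tilde\nu_N$, and $\tilde p$ be the images of $\mu_N$, $\nu_N$, and the density $p$ under $A_0$. By (H) and (16) with $A=RA_0$, there is an open ball $V$ centered at $x_0$ such that

$$\Big|\int g(Ru)\,d\tilde\nu_N(u)\Big|\le CN^{-a_k}\|D_kg\|_{L^1}\tag{17}$$

for $g\in C_c^\infty(V)$, for $a_k>0$, and for all $R$ in a fixed neighborhood of the identity. Choose $\phi\in C_c^\infty(V)$ with $\phi\ge0$ and $\phi(x_0)>0$. Put

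$$\varphi=\phi\tilde p,\qquad\sigma_N=\phi\tilde\nu_N=\phi\tilde\mu_N-\varphi\,du.$$

The function $\varphi$ is smooth, nonnegative, and not identically zero.

Write $\langle\xi\rangle=1+\|\xi\|$ and $\hat\sigma(\xi)=\int e^{-2\pi\mathrm i\xi^Tu}d\sigma(u)$. For $\delta>0$ define the nested cones

$$\mathcal C_j=\{\xi\in\mathbb R^d\mid|\xi_i|\le\delta\|\xi_{\le j}\|\text{ for all }i>j\},\qquad\mathcal C_0=\emptyset.$$

The sets $\mathcal D_j=\mathcal C_j\setminus\mathcal C_{j-1}$, $1\le j\le d$, partition $\mathbb R^d$, and

$$\|\xi_{\ge j}\|\ge c\|\xi\|\qquad\text{for }\xi\in\mathcal D_j.\tag{18}$$

**Lemma 11.** *Assume (H), and let $\delta$ be sufficiently small. For $1\le j\le d$ and $a_k>0$,*

$$|\hat\sigma_N(\xi)|\le CN^{-a_k}\langle\xi\rangle^{j+k}\qquad(\xi\in\mathcal C_j),\tag{19}$$

$$\int_{\mathcal C_j}|\hat\sigma_N(\xi)|^2\langle\xi\rangle^{-(d+j+2k)}\,d\xi\le CN^{-2a_k}.\tag{20}$$

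*Proof.* Let $S$ be a $j\times(d-j)$ matrix whose columns have norm at most $2\delta$, and let $\gamma$ be smooth on $\mathbb R^j$. Apply (17) with

$$R=\begin{pmatrix}I&S\\0&I\end{pmatrix},\qquad g(z)=\phi(R^{-1}z)\,\gamma(z_{\le j}).$$

For small $\delta$, the function $g$ is supported in $V$. The factors $\partial_{j+1},\dots,\partial_d$ of $D_k$ do not act on $\gamma$, so at most $j+k$ derivatives fall on it. Thus

$$\Big|\int\gamma(u_{\le j}+Su_{>j})\,d\sigma_N(u)\Big|\le CN^{-a_k}\sum_{|\iota|\le j+k}\int_V|\partial^\iota\gamma(z_{\le j})|\,dz.\tag{21}$$

Every $\xi\in\mathcal C_j$ equals $(\zeta,S^T\zeta)$ for some $\zeta\in\mathbb R^j$ and some admissible $S$. Taking $\gamma(z)=e^{-2\pi\mathrm i\zeta^Tz}$ gives (19).

The right-hand side of (21) is at most $CN^{-a_k}\|\gamma\|_{H^{j+k}(\mathbb R^j)}$. By duality of Sobolev spaces,

$$\int_{\mathbb R^j}|\hat\sigma_N(\zeta,S^T\zeta)|^2\langle\zeta\rangle^{-2(j+k)}\,d\zeta\le CN^{-2a_k}.$$

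Average this inequality over $S$, with independent columns uniformly distributed in the ball of radius $2\delta$. For fixed $\zeta\ne0$, the $d-j$ components of $S^T\zeta$ are independent. Each has density at least $c/\|\zeta\|$ on $[-\delta\|\zeta\|,\delta\|\zeta\|]$. Since $\|\zeta\|\le\langle\zeta\rangle\le\langle\xi\rangle$, we obtain (20). □

Suppose now that $\kappa_\theta(a)>1$. Choose $\kappa'$ with $1<\kappa'<\kappa_\theta(a)$, and for the next two proofs set $L_j=N^{\ell_j/\kappa'}$. By Lemma 4 and (5),

$$L_1\ge\dots\ge L_d\to\infty,\qquad L_1\cdots L_d/N\to\infty,\tag{22}$$

$$N^{-a_{k(j)}}L_j^{\,j+k(j)}(L_{j+1}\cdots L_d)^\theta=N^{-a_{k(j)}(1-1/\kappa')}\to0.\tag{23}$$

**Lemma 12.** *If (H) holds and the $\mu_N$ are lattice rules, then $\kappa_0(a)\le1$.*

*Proof.* Suppose otherwise, and use (22) and (23) with $\theta=0$. The nodes of $\tilde\mu_N$ lie in a translate of a lattice whose dual is contained in $A_0^{-T}\mathbb Z^d$ and has determinant at most $CN$. By (22) and Minkowski's convex body theorem, for large $N$ the dual contains a nonzero vector $\xi^N$ with $|\xi_i^N|\le L_i$ for all $i$.

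If $\xi^N\in\mathcal D_j$, then $\|\xi^N\|\le CL_j$ by (18). Hence (19) and (23) give $\hat\sigma_N(\xi^N)\to0$. Also $\hat\sigma_N(0)\to0$ by (19).

The character with frequency $\xi^N$ is constant on the nodes. So the Fourier transform of $\phi\tilde\mu_N$ has the same modulus at $\xi^N$ and at $0$, whatever the weights. It follows that $|\hat\varphi(\xi^N)|\to\hat\varphi(0)$.

On the other hand, $\|\xi^N\|\ge c>0$. Since $\varphi$ is nonnegative, integrable, and nonzero, we have $\sup_{\|\xi\|\ge c}|\hat\varphi(\xi)|<\hat\varphi(0)$. This is a contradiction. □

**Lemma 13.** *If (H) holds, then $\kappa_{1/2}(a)\le1$.*

*Proof.* Suppose otherwise, and use (22) and (23) with $\theta=\frac12$. Let $\chi\in C_c^\infty(\mathbb R^d)$ be a probability density, and let $\mathbf L=\operatorname{diag}(L_1,\dots,L_d)$. Let $R=I+X$, where the entries of $X$ are independent and uniform on a small fixed interval $[-\delta_1,\delta_1]$. Let $\chi_R$ be the probability density with

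$$\hat\chi_R(\xi)=\hat\chi(\mathbf L^{-1}R\xi).$$

Its support has volume $O(1/\det\mathbf L)=o(1/N)$ and lies within $O(1/L_d)$ of the origin. Therefore $(\phi\tilde\mu_N)*\chi_R$ vanishes outside a set of measure $o(1)$, while $\varphi*\chi_R\to\varphi$ uniformly. For large $N$ and every $R$, Plancherel's theorem gives

$$\int|\hat\sigma_N|^2\,|\hat\chi_R|^2\,d\xi=\|\sigma_N*\chi_R\|_{L^2}^2\ge\tfrac12\|\varphi\|_{L^2}^2.\tag{24}$$

Let $\xi\in\mathcal D_j$ and $k=k(j)$. If $\delta_1$ is small, (18) implies $\|(R\xi)_{\ge j}\|\ge c\|\xi\|$, and so $\|\mathbf L^{-1}R\xi\|\ge c\|\xi\|/L_j$. The rapid decay of $\hat\chi$ yields

$$|\hat\chi_R(\xi)|^2\le C\Big(\frac{L_j}{\langle\xi\rangle}\Big)^{2(j+k)}\prod_{i>j}\Big(1+\frac{|(R\xi)_i|}{L_i}\Big)^{-2}.$$

For $\xi\ne0$ the variables $(R\xi)_i$ are independent, with densities at most $C/\|\xi\|$. The $i$th factor of the product therefore has expectation at most $\min\{1,CL_i/\|\xi\|\}\le CL_i/\langle\xi\rangle$. Hence

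$$\mathbb E\,|\hat\chi_R(\xi)|^2\le C\,L_j^{2(j+k)}L_{j+1}\cdots L_d\,\langle\xi\rangle^{-(d+j+2k)}.$$

Take expectations in (24), and apply (20) on each $\mathcal D_j$. We obtain

$$\tfrac12\|\varphi\|_{L^2}^2\le C\sum_{j=1}^dN^{-2a_{k(j)}}L_j^{2(j+k(j))}L_{j+1}\cdots L_d.$$

By (23) the right-hand side tends to zero, which is a contradiction. □

**Theorem 14.** *Let $\mu_N$ be rules of size $N$, with $N$ in any infinite set. Suppose that $\kappa_{1/2}(a)>1$, or that the rules are lattice rules and $\kappa_0(a)>1$. Then, for all $(A,x)$ in a dense $G_\delta$ subset of $\mathcal U$, the program (15) satisfies*

$$\limsup_{N\to\infty}\ \max_{k:\,a_k>0}N^{a_k}\epsilon_k(N;A,x)=\infty.\tag{25}$$

*In particular, $a$ is not attainable by rules of the respective kind.*

*Proof.* For each integer $K$, consider the set of $(A,x)$ at which the maximum in (25) is at most $K$ for all $N$. This set is closed in $\mathcal U$. An interior point would give (H), contrary to Lemma 12 or Lemma 13. Baire's theorem completes the proof. □

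Theorems 9 and 14 prove statement (a) of the Introduction. The other statements follow by evaluating (5).

**Corollary 15.** *The supremum of the attainable exponents for $e_k$ alone is $\alpha_{d,k}$. For lattice rules it is $\beta_{d,k}$.*

*Proof.* Let $a_k=1$, and let the other component of $a$ be zero. By Lemma 4, $k(j)=k$ for all $j$. For $\theta=0$ we get $\kappa_0=\sum_j1/(j+k)=1/\beta_{d,k}$.

For $\theta=\frac12$, put $t_j=1-\frac12(\ell_j+\dots+\ell_d)$ and $t_{d+1}=1$. Then $\ell_j=t_{j+1}/(j+k)$, so

$$t_j=t_{j+1}\Big(1-\frac1{2(j+k)}\Big),\qquad\kappa_{1/2}=2(1-t_1)=1/\alpha_{d,k}.$$

The result follows by homogeneity. □

The first values are:

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| gradient, general rules | 2 | 4/3 | 32/29 | 64/65 | 256/281 |
| gradient, lattice rules | 2 | 6/5 | 12/13 | 60/77 | 20/29 |
| objective, general rules | 3 | 24/13 | 16/11 | 64/51 | 128/113 |
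| objective, lattice rules | 3 | 12/7 | 60/47 | 20/19 | 140/153 |

Wallis's formula gives $\alpha_{d,1}=\frac12+(1+o(1))/\sqrt{\pi d}$, whereas $\beta_{d,1}\sim1/\log d$.

To compare with the uniform exponent, replace $2(j+k)$ in (4) by $j+2k+1$. The product then telescopes, and the formula gives $\frac12+\frac{2k+1}{2d}$. Since $2(j+k)>j+2k+1$ for $j\ge2$, $\alpha_{d,k}$ is strictly larger when $d\ge2$. For $d=1$ we have $\alpha_{1,k}=k+1$. In both cases $\alpha_{d,k}>\frac12+\frac{2k+1}{2r}$ whenever $r\ge2$.

**Corollary 16.** *Some sequence of rules satisfies (3) for every program in $\mathcal P$ if and only if $d\le3$. For lattice rules the condition is $d\le2$. If $d\ge10$, then for every sequence of lattice rules some program in $\mathcal P$ has $\limsup N^{1/2}e_1(N)=\infty$.*

*Proof.* For $a=(1,1)$ the two numerators in (5) are equal and positive, so $\kappa_\theta(1,1)=\kappa_\theta(1,0)$. Both $\alpha_{d,1}$ and $\beta_{d,1}$ decrease with $d$. The table shows that they exceed $1$ for $d\le3$ and $d\le2$, respectively, and are below $1$ otherwise. In the first case Theorem 9 gives (3). In the second case, Theorem 14 excludes some exponent smaller than $1$, and hence excludes (3). The last assertion follows from $\frac12+\frac13+\dots+\frac1{11}>2$. □

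**Corollary 17.** *Consider the programs in $\mathcal P$ with $\mathcal F$ convex and $P$ strongly convex, and rules with nonnegative weights of bounded sum. Let $x^*$ and $x_N$ minimize $f$ and $f_N$ over $\mathcal F$. The supremum of the numbers $a_1$ for which one sequence of rules gives $\|x_N-x^*\|=O(N^{-a_1})$ on all these programs is $\alpha_{d,1}$. For lattice rules it is $\beta_{d,1}$.*

*Proof.* Strong convexity and the two variational inequalities give

$$c\|x_N-x^*\|^2\le\big(\nabla f(x_N)-\nabla f_N(x_N)\big)^T(x_N-x^*).$$

So $\|x_N-x^*\|\le Ce_1(N)$, and Theorem 9 applies.

Conversely, let $a_1$ exceed the stated value. Take $(A,x^*)$ from Theorem 14 with $a=(a_1,0)$, and choose

$$P(x)=\tfrac12\|x-x^*\|^2-\nabla Q(x^*)^Tx.$$

Then $x^*$ is an interior minimizer of $f$, and the gradients $\nabla f_N$ have a common Lipschitz constant. If $\|x_N-x^*\|=O(N^{-a_1})$, then $x_N$ is eventually interior, so that $\nabla f_N(x_N)=0$. Consequently

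$$\epsilon_1(N;A,x^*)=\|\nabla f_N(x^*)-\nabla f_N(x_N)\|=O(N^{-a_1}),$$

contrary to (25). □

*Remarks*

(a) The two best exponents need not be compatible. For $d=2$ and $a=(\alpha_{2,1},\alpha_{2,2})=(\frac43,\frac{24}{13})$, (5) gives $\ell_2=\frac6{13}$ and $\ell_1=\frac{43}{78}$. Thus $\kappa_{1/2}(a)=\frac{79}{78}>1$, and no sequence of rules is nearly optimal for both the objective and the gradient.

(b) By linearity, Theorem 9 also covers second stages that split into any number of independent blocks with at most $s$ variables each. If $G$ is diagonal and $\mathcal Z$ is a box, we may take $s=1$. One sequence of rank-1 lattice rules then attains any prescribed $a_1<2$ and $a_2<3$ for all such programs, in every dimension $r$.

## 5. Conclusion

For quadratic recourse with an affine right-hand side and a smooth density supported in the cube, we have determined, up to its boundary, the set of exponents that one sequence of rules can deliver on every fixed program. Estimate (3) can be guaranteed only when $\min\{r,s\}\le3$.

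A weaker estimate survives in all dimensions. Since $\kappa_{1/2}(1,1)=1/\alpha_{d,1}<2$, Algorithm 5 can make both errors $o(N^{-\delta})$ for some $\delta>\frac12$. This is the scale on which the method of [1] controls its sample sizes. Lattice rules chosen independently of the program cannot guarantee it for $d\ge10$.

The results are asymptotic, and the constants can be very large. The programs that defeat a given sequence are generic within the family (15) in the sense of Baire; we do not claim that they have positive measure. Three questions remain open: whether the boundary $\kappa_\theta(a)=1$ is attainable without any loss, whether the shifts in Algorithm 5 can be chosen explicitly, and what the exponents are for densities that jump at the boundary of their support.
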